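# Sample-Independent Width of Local Minima in Regularized Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a wide network with a norm penalty tends to switch off most of its neurons, but representer theorems only bound the number of survivors by a power of the sample size. We prove a bound that depends on neither the sample size nor the original width. Consider a deep network with an analytic activation, $d$-dimensional inputs and penalty strength $\lambda$. At every local minimum with bounded penalty, all but $O((\log(1/\lambda))^{2d})$ neurons of each layer are exactly zero. This holds for the group lasso, and for ordinary weight decay on gated layers such as SwiGLU. The lasso also obeys a polylogarithmic bound. For one hidden layer, the worst-case number of survivors is $\Theta\big((\log(1/\lambda)/\log\log(1/\lambda))^{d}\big)$ under all three penalties. The proof turns the derivative-matching compression of Wang, Wang and Ziyin into a direction of negative curvature.

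## 1 Introduction

Penalized training often selects its own architecture. Group penalties remove whole neurons from wide networks at little cost in accuracy (Wen et al., 2016; Scardapane et al., 2017). Under weight decay, the optimal objective is observed to stop improving at a modest width (Jacot et al., 2022).

How many neurons can survive at a minimum, and must their number grow with the amount of data? An answer is most useful if it covers *every local minimum*, since training does not let us choose among them.

The available bounds are large. With $n$ samples, representer theorems provide a minimizer with about $n$ neurons in a shallow network, or about $n^2$ per layer in a deep one. Jacot et al. (2022) record the gap between such bounds and the widths seen in experiments. For infinite data these theorems give nothing, although Pieper and Petrosyan (2022) showed that a concave penalty keeps shallow ReLU networks finite. To our knowledge, no general bound on local minima better than a power of $n$ or of $1/\lambda$ was known.

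We answer the question for analytic activations. A hidden layer sends the next layer a sum $\sum_j v_jh_j(x)$ over its neurons. Wang, Wang and Ziyin (2026) compress this sum by changing the outgoing weights $v_j$ while preserving its input derivatives up to order $k$. This takes only $O(k^d)$ linear conditions per coordinate, and the error is exponentially small in $k$. We show that the neurons at a local minimum admit no such reweighting:

$$
\sup_x\Big\|\sum_j\tau_j\,v_jh_j(x)\Big\|\;\ge\;\frac{\lambda^3}{C}\,\max_j|\tau_j|,
$$

where $j$ runs over the surviving neurons. The two facts are compatible only if the number of survivors is polylogarithmic in $1/\lambda$. For any schedule $\lambda=n^{-a}$, this replaces a power of $n$ by a power of $\log n$.

The conclusion can be put in one sentence:

> *A penalized network that can still be compressed is not at a local minimum.*

Our contributions are:

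- A polylogarithmic bound on every hidden width, at every local minimum with bounded penalty and for arbitrary data (Theorem 3).
- A quantitative linear independence theorem for the surviving neurons, on which that bound rests (Theorem 1).
- The exact worst-case order for one hidden layer, and a polylogarithmic lower bound at every depth (Theorem 4).
- A representer theorem valid for infinite data (Corollary 5), and versions for gradient flow and approximate stationary points (Theorem 6).

Section 2 states the model and assumptions, and Section 3 discusses earlier work. Section 4 explains the argument for one layer, and Section 5 treats the whole network. Section 6 lists limitations. Complete proofs are in the appendices.

## 2 Problem setup

Inputs lie in $\Omega=[-1,1]^d$. We absorb biases by writing $\bar h=(h,1)$. Starting from $h^{(0)}=x$, the hidden layers $\ell=1,\dots,L-1$ are

$$
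\text{plain: }\ h^{(\ell)}=\sigma\big(W^{(\ell)}\bar h^{(\ell-1)}\big),\qquad
\text{gated: }\ h^{(\ell)}=\big(U^{(\ell)}\bar h^{(\ell-1)}\big)\odot\sigma\big(W^{(\ell)}\bar h^{(\ell-1)}\big).
$$

The output is $F_\theta(x)=W^{(L)}\bar h^{(L-1)}\in\mathbb R^{d_{\rm out}}$, where $\theta$ collects all weights. The hidden widths are arbitrary. The gated layer is SwiGLU when $\sigma$ is SiLU, and GEGLU when $\sigma$ is GELU (Shazeer, 2020).

For any distribution of examples $(x,y)$, empirical or not, the objective is

$$
\mathcal L(\theta)=\mathbb E\,\psi(F_\theta(x),y)+\lambda R(\theta),\qquad 0<\lambda\le 1/100 .
$$

We write $\Lambda=\log(1/\lambda)$ and treat three cases.

| Case | Network | Penalty $R(\theta)$ |
|---|---|---|
| (L) lasso | plain | sum of the absolute values of all weights |
| (G) group lasso | plain | sum of the Euclidean norms of all columns of all weight matrices |
| (W) weight decay | gated | half the sum of the squares of all weights |

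A neuron is *live* if one of its outgoing weights is nonzero. Let $m_\ell$ be the number of live neurons in layer $\ell$, and put $m_L=d_{\rm out}$.

A point $\theta$ is *stable* if it is a local minimizer of $\mathcal L$. In case (W), we also call $\theta$ stable whenever $\nabla\mathcal L(\theta)=0$ and $\nabla^2\mathcal L(\theta)\succeq0$. At a stable point, all weights of a neuron that is not live vanish (Lemma 9).

**Assumption 1 (Activation).** The real function $\sigma$ satisfies $\sigma(0)=0$ and extends holomorphically to a strip $|\operatorname{Im}t|<\rho_\sigma$ on which $\sigma'$ is bounded.

This covers tanh, SiLU and GELU. It excludes ReLU.

**Assumption 2 (Loss).** The loss $\psi(\cdot,y)$ is nonnegative and $C^2$. On each ball of radius $T$ about the origin, its value, gradient and Hessian are bounded by some $\Gamma(T)$, uniformly in $y$.

Cross-entropy and the square loss with bounded labels qualify. Convexity is not needed.

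**Assumption 3 (Penalty bound).** The point under study satisfies $R(\theta)\le B$.

If the labels come from a teacher with penalty at most $B$, this holds at every point whose objective is no worse than the teacher's.

Throughout, $C$ denotes a constant that depends only on $d,d_{\rm out},L,B,\sigma,\Gamma$ and may change between occurrences. It never depends on the widths, the data or $\lambda$.

## 3 Related works

**Representer theorems.** Carathéodory's theorem gives minimizers with at most $n+1$ neurons for convex formulations of shallow networks (Rosset et al., 2007). For deep homogeneous networks with weight decay, Jacot et al. (2022) show that any local minimum can be realized with $n(n+1)$ neurons per layer, and they give an example that needs $n^2/4$. Bounds of $n^2$ appear in Shenouda et al. (2024) and Ongie and Parhi (2026). Nakhleh and Nowak (2026) prove a representer theorem for deep variation spaces that allows nonhomogeneous activations. All these bounds grow with $n$. Our exponent $2d$ arises from a Gram matrix of activations, as does the square in the bound of Jacot et al.

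**Concave penalties.** In sparse linear models, local minimizers of concave penalties use linearly independent features (Rao and Kreutz-Delgado, 1999). For $\ell_p$ penalties with $p<1$, their nonzero entries are also bounded below (Chen, Xu and Ye, 2010). The analogous lower bound here, Lemma 9, yields only $m_\ell=O(\lambda^{-2})$. Pieper and Petrosyan (2022) put a concave penalty on a shallow ReLU network and prove that local solutions are finite even for infinite data. Theorem 1 is a quantitative relative of these results. Our penalties are convex, and the negative curvature comes from the coupling of incoming and outgoing weights.

**Rescaling symmetry.** Weight decay on two factors acts like a linear penalty on their product (Grandvalet, 1998; Neyshabur, Tomioka and Srebro, 2015; Ziyin and Wang, 2023). We use this fact in case (W).

**Compression by derivative matching.** Our method comes from Wang, Wang and Ziyin (2026). They approximate a fixed analytic network to accuracy $\varepsilon$ by one of width $O((\log(1/\varepsilon))^d)$, working from the last layer backward. Their result involves no training objective. We borrow the derivative matching and the backward order, and deduce that minimizers of the objective are themselves narrow. Matching at finitely many base points lets us drop their restriction on the input radius.

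## 4 Proof idea for bounding one layer

Fix a hidden layer $\ell$, and write $h=h^{(\ell)}$. Let $w_j$ be the $j$-th row of $W^{(\ell)}$, and in the gated case let $u_j$ be the $j$-th row of $U^{(\ell)}$. Stack all pre-activations of layer $\ell+1$ into one vector

$$
z(x)=b+Vh(x)=b+\sum_j v_jh_j(x).
$$

For a real vector $\tau$, define

$$
\Delta_\tau(x)=\sum_j\tau_j\,v_jh_j(x),\qquad \|\Delta_\tau\|_\Omega=\sup_{x\in\Omega}\|\Delta_\tau(x)\|.
$$

**Reweighting has almost no curvature.** Multiply the contribution of each neuron $j$ by $1+t\tau_j$. In all three cases this can be done so that the penalty is affine in $t$. The pre-activation moves by exactly $t\Delta_\tau$, so the curvature of $\mathcal L$ in $t$ is $O(\|\Delta_\tau\|_\Omega^2)$.

**Reweighting unbalances the incoming weights.** At a stationary point, the gradient of the loss in $w_j$ cancels the gradient of the penalty. Up to an error controlled by $\Delta_\tau$, reweighting multiplies the first gradient by $1+t\tau_j$ and leaves the second unchanged. This produces a mixed second derivative proportional to $\lambda\tau_j$. A positive semidefinite matrix cannot have such an entry beside a nearly zero diagonal entry.

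**Theorem 1 (Independence of live neurons).** *Let $\theta$ be stable and let Assumptions 1–3 hold. In each of the cases (L), (G) and (W), every $\tau$ supported on the live neurons of layer $\ell$ satisfies*

$$
\|\Delta_\tau\|_\Omega\ge\lambda^3\,\|\tau\|_\infty/C. \tag{1}
$$

**Derivative matching.** Requiring the derivatives of $\Delta_\tau$ up to order $k$ to vanish at finitely many base points imposes $O(m_{\ell+1}k^d)$ linear conditions on $\tau$. A nonzero solution has $\|\Delta_\tau\|_\Omega\le C2^{-k}\|\tau\|_\infty$. This contradicts (1) once $k$ is a large multiple of $\Lambda$.

**Removing the width of the next layer.** In cases (G) and (W), stationarity expresses $v_j$, up to a scalar, as a fixed linear map applied to the function $h_j$. It is then enough to match derivatives of the scalar functions $h_j(x)h_j(x')$, which have $2d$ variables.

**Theorem 2 (Width of one layer).** *Under the hypotheses of Theorem 1:*

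1. *In all three cases, $m_\ell\le C\,m_{\ell+1}\Lambda^d$.*
2. *In cases (G) and (W), $m_\ell\le C\Lambda^{2d}$.*

## 5 Bounding all layers

Theorem 2 applies to all layers of the same network, so no errors accumulate between layers.

**Theorem 3 (Width of deep local minima).** *Under Assumptions 1–3, every stable point satisfies, for $1\le\ell\le L-1$,*

$$
m_\ell\le
\begin{cases}
C\,\Lambda^{d\min\{2,\,L-\ell\}}&\text{in cases (G) and (W)},\\
C\,\Lambda^{d(L-\ell)}&\text{in case (L)}.
\end{cases}
$$

*All weights attached to the other neurons are zero.*

Polylogarithmic growth cannot be avoided. For one hidden layer we obtain its exact order.

**Theorem 4 (Optimal order).** *The following hold in each of the three cases.*

1. *If $L=2$, then under Assumptions 1–3 every stable point has $m_1\le C(\Lambda/\log\Lambda)^d$.*
2. *Let $\sigma$ be tanh, SiLU or GELU. Take $d_{\rm out}=1$, uniform inputs on $\Omega$, and $\psi(o,y)=\frac12(o-y)^2$. For every $L\ge2$, every $B>0$ and all sufficiently small $\lambda$, there is a teacher $\theta_*$ with $R(\theta_*)\le B$ and the following property. For labels $y=F_{\theta_*}(x)$, every depth-$L$ network with $\mathcal L(\theta)\le\mathcal L(\theta_*)$ has at least $(\Lambda/\log\Lambda)^d/C$ nonzero weights.*

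*In particular, for these labels and $L=2$, every global minimizer at sufficiently large width has $\Theta((\Lambda/\log\Lambda)^d)$ live neurons.*

For teacher-generated data, no condition on the trained network is needed.

**Corollary 5 (Exact plateau in width).** *Let Assumptions 1 and 2 hold. Suppose some network $\theta_*$ with $R(\theta_*)\le B$ minimizes the unpenalized loss over all widths. Let $m_*$ be the largest bound in Theorem 3, rounded up. Then the minimum of $\mathcal L$ over networks of hidden width $m$ is the same for all $m\ge m_*$. At these widths, every global minimizer has at most $m_*$ live neurons per layer.*

The teacher may be much wider than $m_*$, and the data may be infinite.

In case (W) the objective is smooth, so we can also describe the points reached by gradient methods.

**Theorem 6 (Training with weight decay).** *Consider case (W) under Assumptions 1 and 2.*

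1. *Suppose $R(\theta)\le B$, $\|\nabla\mathcal L(\theta)\|\le\varepsilon$ and $\nabla^2\mathcal L(\theta)\succeq-\varepsilon I$, where $\varepsilon\le\lambda^6/C$. In each layer, outside a set of at most $C\Lambda^{2d}$ neurons, the outgoing weights have total Euclidean norm at most $4\varepsilon/\lambda$.*
2. *Suppose the sample is finite and $\psi(\cdot,y)$ is real analytic. From Lebesgue-almost every initialization, gradient flow converges to a stable point $\theta_\infty$. Theorem 3 applies to it with any $B\ge R(\theta_\infty)$.*

## 6 Discussion and outlook

With analytic activations and bounded penalty, the number of neurons at a local minimum is controlled by the input dimension and the logarithm of the penalty strength. The answer is sharp up to constants for one hidden layer. At any fixed depth, in cases (G) and (W), the worst-case width is $\Lambda^{\Theta(d)}$.

Plain networks with weight decay behave differently. Take a shallow tanh network, the square loss and the single example $(x,y)=(0,3)$. A small neuron improves on the best bias-only fit, so every global minimizer has a live neuron. If another neuron were unused, we could replace the live neuron $(v,w)$ by two copies of $(v,w)/\sqrt2$. This keeps the penalty and enlarges its contribution, so shrinking the new outgoing weights restores the output at a lower penalty. Hence all neurons are live, at every width.

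Three questions remain.

1. *The exponent for deep networks.* In cases (G) and (W), our bounds on the worst-case width are $(\Lambda/\log\Lambda)^{d/2}$ and $\Lambda^{2d}$, up to constants. For the lasso, we do not know whether the exponent must grow with depth.
2. *Nonsmooth activations.* Our theorems do not improve the ReLU results of Section 3 in their own setting.
3. *Practical scales.* The constants grow with $B$, $L$ and $d$. The bounds are informative for low-dimensional inputs, and we make no quantitative claim about large models.

## A Notations

An unmarked norm is Euclidean for vectors and the operator norm for matrices. In all three cases, $R(\theta)\le B$ implies

$$
\|\theta\|\le B_2:=\max\{B,\sqrt{2B}\}.
$$

Every weight matrix, including the stacked matrix $V$, therefore has norm at most $B_2$.

For a fixed example and layer $\ell$, regard the loss as a function of the next pre-activation $z$. We write $g$ and $H$ for its gradient and Hessian at $z(x)$. Both depend on the example. Assumption 2 justifies differentiating twice under the expectation.

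## B Formal theory on a single layer

### B.1 Width-independent estimates

**Lemma 7 (Regularity).** *There is $\rho\ge1/C$ such that the following hold whenever $\|\theta\|\le B_2$ and $x\in\Omega$.*

1. *Each $h^{(\ell)}$ extends holomorphically to the complex ball of radius $\rho$ about $x$, and $\|h^{(\ell)}\|\le C$ there.*
2. *$\|g\|\le C$ and $\|H\|\le C$.*
3. *The map $\theta\mapsto F_\theta(x)$ is $C$-Lipschitz on $\{\|\theta\|\le B_2\}$.*

*Proof.* For complex vectors $p,q$, with coordinates in the strip wherever $\sigma$ is applied,

$$
\|\sigma(p)-\sigma(q)\|\le C\|p-q\|,\qquad \|\sigma(p)\|\le C\|p\|,\qquad \|p\odot q\|\le\|p\|\,\|q\|. \tag{2}
$$

These constants do not depend on the dimension.

Suppose that on the ball $\|\zeta-x\|<\rho\le1$ we have

$$
\|h^{(\ell)}(\zeta)\|\le C_\ell,\qquad \|h^{(\ell)}(\zeta)-h^{(\ell)}(x)\|\le C_\ell\|\zeta-x\|.
$$

This is true for $\ell=0$. Since $h^{(\ell)}(x)$ is real, the next pre-activations have imaginary parts at most $B_2C_\ell\rho$. Shrink $\rho$ to make this less than $\rho_\sigma$. Then $h^{(\ell+1)}$ is holomorphic on the ball, and (2) gives the same bounds with some $C_{\ell+1}$. Induction proves part 1.

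Cauchy's estimate bounds $\sigma''$ on $\mathbb R$. Hence $\|\sigma''(p)\odot q\odot q'\|\le C\|q\|\|q'\|$ for real $p$. Matrix-vector multiplication, coordinatewise $\sigma$ and $\odot$ thus have dimension-free bounds on their first two derivatives on bounded real sets. The network is a composition of $O(L)$ such operations. The chain rule and Assumption 2 give parts 2 and 3. ∎

The next lemma is the derivative-matching estimate of Wang, Wang and Ziyin (2026), in the form of the Schwarz lemma.

**Lemma 8 (Derivative matching).** *Let $|\cdot|$ be a norm on $\mathbb C^N$. Let $G$ be a vector-valued holomorphic function on $\{|\zeta-a|<r\}$ with $\|G\|\le A$. If all derivatives of $G$ of order at most $k$ vanish at $a$, then*

$$
\|G(\zeta)\|\le A\,(|\zeta-a|/r)^{k+1}.
$$

*Proof.* Fix $\zeta\ne a$ and a unit vector $e$. The function $t\mapsto t^{-k-1}e^*G(a+t(\zeta-a))$ is holomorphic for $|t|<r/|\zeta-a|$. Apply the maximum principle and evaluate at $t=1$. ∎

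### B.2 A two-parameter family

Fix $\tau$ and a neuron $j$. For $(t,s)$ near $(0,0)$, define $\theta(t,s)$ as follows.

- In cases (L) and (G), multiply each $v_i$ by $1+t\tau_i$.
- In case (W), multiply both $u_i$ and $v_i$ by $\sqrt{1+t\tau_i}$.
- In all cases, multiply $w_j$ by $1+s$.

The next pre-activation becomes

$$
z(x;t,s)=b+\sum_i(1+t\tau_i)\,v_i\,h_i(x;s), \tag{3}
$$

where only $h_j$ depends on $s$. The penalty becomes

$$
R(\theta(t,s))=R(\theta)+t\sum_i\tau_iP_i+Q(s). \tag{4}
$$

Here $P_i$ equals $\|v_i\|_1$, $\|v_i\|$ and $\frac12(\|u_i\|^2+\|v_i\|^2)$ in cases (L), (G) and (W), respectively. The function $Q$ is smooth near $0$ and satisfies

$$
Q'(0)\ge\|w_j\|^2/C,\qquad Q''(0)\le C. \tag{5}
$$

We check (5) in each case.

- In case (L), $Q(s)=s\|w_j\|_1$, and $\|w_j\|_1\ge\|w_j\|^2/B$.
- In case (W), $Q'(0)=Q''(0)=\|w_j\|^2$.
- In case (G), let $n_a\le B$ be the norm of column $a$ of $W^{(\ell)}$. Summing over the columns with $w_{ja}\ne0$,

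$$
Q(s)=\sum_a\Big(\sqrt{n_a^2+(2s+s^2)w_{ja}^2}-n_a\Big).
$$

In this last case $Q'(0)=\sum_a w_{ja}^2/n_a\ge\|w_j\|^2/B$, and $Q''(0)\le Q'(0)\le\sum_an_a\le B$.

It follows that $\phi(t,s)=\mathcal L(\theta(t,s))$ is $C^2$ near the origin, even for the nonsmooth penalties. If $\theta$ is stable, then

$$
\nabla\phi(0,0)=0,\qquad \nabla^2\phi(0,0)\succeq0. \tag{6}
$$

For a local minimizer this is immediate. For a critical point with positive semidefinite Hessian it follows from the chain rule.

**Lemma 9 (Dead and live neurons).** *Let $\theta$ be stable with $R(\theta)\le B$. If $v_j=0$, then all incoming weights of neuron $j$ vanish. If $v_j\ne0$, then $\|w_j\|\ge\lambda/C$.*

*Proof.* If $v_j=0$, the output does not depend on the incoming weights of neuron $j$. Unless they vanish, shrinking them lowers the penalty to first order, which contradicts stability.

If $v_j\ne0$, then $P_j>0$. Take $\tau=e_j$. The equation $\phi_t=0$ reads

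$$
\lambda P_j=-\mathbb E[h_j\,g^\top v_j].
$$

Since $\sigma(0)=0$, we have $|h_j|\le C\|w_j\|$ for a plain neuron and $|h_j|\le C\|u_j\|\|w_j\|$ for a gated one. In every case $\|v_j\|\,|h_j|\le CP_j\|w_j\|$. Lemma 7 now gives $\lambda P_j\le CP_j\|w_j\|$. ∎

### B.3 Proof of Theorem 1

Normalize $\|\tau\|_\infty=1$, and choose a live neuron $j$ with $|\tau_j|=1$. Let $\dot h_j$ and $\ddot h_j$ be the first two $s$-derivatives of $h_j$ at $0$. With $\omega=w_j^\top\bar h^{(\ell-1)}$, they equal $\omega\sigma'(\omega)$ and $\omega^2\sigma''(\omega)$, multiplied by $u_j^\top\bar h^{(\ell-1)}$ in the gated case. Both are bounded by $C$.

Differentiating with (3) and (4) gives, at the origin,

$$
\begin{aligned}
\phi_s&=\mathbb E[\dot h_j\,g^\top v_j]+\lambda Q'(0),\\
\phi_{tt}&=\mathbb E[\Delta_\tau^\top H\Delta_\tau]\le C\|\Delta_\tau\|_\Omega^2,\\
\phi_{ss}&=\mathbb E[\dot h_j^2\,v_j^\top Hv_j+\ddot h_j\,g^\top v_j]+\lambda Q''(0)\le C,\\
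\phi_{ts}&=\mathbb E[\dot h_j\,\Delta_\tau^\top Hv_j]+\tau_j\big(\phi_s-\lambda Q'(0)\big).
\end{aligned} \tag{7}
$$

By (6), $\phi_s=0$ and $|\phi_{ts}|\le\sqrt{\phi_{tt}\phi_{ss}}\le C\|\Delta_\tau\|_\Omega$. The expectation in the last line of (7) is also at most $C\|\Delta_\tau\|_\Omega$ in absolute value. Therefore

$$
\lambda Q'(0)\le C\|\Delta_\tau\|_\Omega .
$$

By (5) and Lemma 9, $Q'(0)\ge\lambda^2/C$. This proves (1). ∎

### B.4 Proof of Theorem 2

Choose $a_1,\dots,a_J\in\Omega$, with $J\le C$, so that every point of $\Omega$ is within $\rho/2$ of one of them.

*Part 1.* By Lemma 9, $V$ has at most $2m_{\ell+1}$ nonzero rows. Suppose

$$
m_\ell>2m_{\ell+1}J\binom{d+k}{d}.
$$

Counting linear equations gives a vector $\tau$, supported on the live neurons and with $\|\tau\|_\infty=1$, such that all derivatives of $\Delta_\tau$ of order at most $k$ vanish at every $a_i$.

By Lemma 7, the function $\Delta_\tau=V\operatorname{diag}(\tau)h$ is bounded by $C$ on the complex balls of radius $\rho$ about these points. Lemma 8 gives $\|\Delta_\tau\|_\Omega\le C2^{-k}$. This contradicts (1) when $k$ is a sufficiently large multiple of $\Lambda$.

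*Part 2.* In cases (G) and (W), the objective is differentiable in each live $v_j$. Stationarity gives

$$
v_j=-\frac{\kappa_j}{\lambda}\,\mathbb E[h_j\,g], \tag{8}
$$

where $\kappa_j=\|v_j\|\le B$ in case (G) and $\kappa_j=1$ in case (W). Consequently

$$
\Delta_\tau(x)=-\frac1\lambda\,\mathbb E_{(x',y')}\big[K_\tau(x,x')\,g(x',y')\big],\qquad
K_\tau(x,x')=\sum_j\tau_j\kappa_j\,h_j(x)h_j(x'). \tag{9}
$$

Suppose $m_\ell>J^2\binom{2d+k}{2d}$. Choose $\tau$ on the live neurons, with $\|\tau\|_\infty=1$, so that all derivatives of $K_\tau$ of order at most $k$ vanish at every pair $(a_i,a_{i'})$.

By Cauchy–Schwarz and Lemma 7, $|K_\tau|\le C$ on the product of the two complex balls. Apply Lemma 8 with the norm $\max\{\|\zeta\|,\|\zeta'\|\}$. It gives $|K_\tau|\le C2^{-k}$ on $\Omega\times\Omega$, and hence $\|\Delta_\tau\|_\Omega\le C2^{-k}/\lambda$ by (9). This again contradicts (1) when $k$ is a sufficiently large multiple of $\Lambda$. ∎

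## C Multi-layer composition

**Proof of Theorem 3.** Start from $m_L=d_{\rm out}$ and apply Theorem 2(1) for $\ell=L-1,\dots,1$. This gives $m_\ell\le C\Lambda^{d(L-\ell)}$. In cases (G) and (W), combine this with Theorem 2(2). The last assertion is Lemma 9. ∎

**Proof of Corollary 5.** Let $\mathcal L^*(m)$ be the minimum at width $m$. It is attained because $\mathcal L$ is continuous and coercive. Padding with zeros shows that it is nonincreasing in $m$.

Suppose $m$ is at least every hidden width of $\theta_*$. A global minimizer $\theta$ has $\mathcal L(\theta)\le\mathcal L(\theta_*)$, while its unpenalized loss is at least that of $\theta_*$. Hence $R(\theta)\le B$. By Theorem 3, deleting its zero neurons leaves widths at most $m_*$ and the same objective. Thus $\mathcal L^*(m_*)\le\mathcal L^*(m)$ for all large $m$, so $\mathcal L^*$ is constant from $m_*$ on.

A global minimizer at any width $m\ge m_*$ therefore remains one after padding. The preceding paragraph bounds its live widths. ∎

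## D Optimality of the width bound

### D.1 Proof of Theorem 4(1)

Write $m=m_1$. We may assume that $m$ exceeds a large constant. Since $\sum_j\|w_j\|^2\le B_2^2$, the set $I$ of live neurons with $\|w_j\|^2\le2B_2^2/m$ has at least $m/2$ elements.

Put $r=\rho_\sigma\sqrt m/(4B_2)$, so that $r\ge d$ for large $m$. If $j\in I$ and $\|\zeta\|<r$, then $|w_j^\top\bar\zeta|\le2r\|w_j\|<\rho_\sigma$. For $\tau$ supported on $I$ with $\|\tau\|_\infty=1$, the function $\Delta_\tau$ is therefore holomorphic on this ball. By (2) it is bounded there by $Cr^2$.

Let $k$ be the largest integer with $d_{\rm out}\binom{d+k}{d}<m/2$. Then $k\ge m^{1/d}/C$. Choose $\tau$ as above so that all derivatives of $\Delta_\tau$ of order at most $k$ vanish at the origin. Points of $\Omega$ have norm at most $\sqrt d\le\sqrt r$, so Theorem 1 and Lemma 8 give

$$
\lambda^3\le C\,r^{2-(k+1)/2}.
$$

Hence $m^{1/d}\log m\le C\Lambda$. If $m^{1/d}\ge\sqrt\Lambda$, this yields $m^{1/d}\le C\Lambda/\log\Lambda$. Otherwise $m^{1/d}<\sqrt\Lambda\le\Lambda/\log\Lambda$. ∎

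### D.2 A family of independent neurons

Write $\sigma(t)=\sum_r\sigma_rt^r$ near $0$. For each of the three activations there is $r_0\in\{2,3\}$ such that

$$
|\sigma_r|\ge r^{-Cr}\qquad\text{for } r=r_0,\ r_0+2,\ r_0+4,\dots \tag{10}
$$

For tanh, the coefficients of odd order satisfy $|\sigma_r|\ge2(2/\pi)^{r+1}$. The other two cases follow from

$$
\operatorname{SiLU}(t)=\frac t2+\frac t2\tanh\frac t2,\qquad
\operatorname{GELU}(t)=\frac t2+\frac1{\sqrt{2\pi}}\sum_{i\ge0}\frac{(-1)^it^{2i+2}}{2^i\,i!\,(2i+1)}.
$$

For a large integer $k$, put $M=k^d$ and $\delta=k^{-d-2}$. For $a\in\mathbb R^M$, define

$$
G_a(x)=\sum_{\beta\in\{1,\dots,k\}^d}a_\beta\,\sigma(\delta\,\beta^\top x).
$$

Below, $L^2$ refers to the uniform distribution on $\Omega$.

**Lemma 10.** *For all large $k$, $\|G_a\|_{L^2}\ge k^{-Ck}\|a\|_\infty$.*

*Proof.* Normalize $\|a\|_\infty=1$. The Taylor coefficient of $x^\alpha$ in $G_a$ is

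$$
\sigma_{|\alpha|}\,\frac{|\alpha|!}{\alpha!}\,\delta^{|\alpha|}\sum_\beta a_\beta\beta^\alpha .
$$

Consider $\alpha=2\gamma+r_0e_1$ with $\gamma\in\{0,\dots,k-1\}^d$. The corresponding sums are the image of the vector $(a_\beta\beta_1^{r_0})_\beta$ under a tensor power of the Vandermonde matrix with nodes $1,4,\dots,k^2$.

Each Lagrange polynomial for these nodes has coefficients of total absolute value at most $(1+k^2)^k$. One of the sums therefore has absolute value at least $(1+k^2)^{-dk}$. By (10), $G_a$ has a Taylor coefficient of order at most $3dk$ and absolute value at least $k^{-C_1k}$, for some constant $C_1$.

Let $T$ be the Taylor polynomial of $G_a$ of degree $N=\lceil C_1+3d\rceil k$. On the complex polydisk of radius $k$, the arguments of $\sigma$ have modulus at most $dk^{-d}$, so $|G_a|\le C$ there. Cauchy's estimate along complex lines gives $|G_a-T|\le Ck^{-N}$ on $\Omega$.

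Every coefficient of $T$ is at most $C^N\|T\|_{L^2}$ in absolute value. To see this, expand $T$ in products of Legendre polynomials. By the three-term recurrence, the orthonormal Legendre polynomial of degree $i$ has coefficients of total absolute value at most $3^i\sqrt{2i+1}$.

Thus $\|G_a\|_{L^2}\ge C^{-N}k^{-C_1k}-Ck^{-N}$. For large $k$, the second term is less than half the first. ∎

### D.3 Proof of Theorem 4(2)

We use a standard packing argument.

**The teachers.** For $a\in[0,\delta]^M$, build a network whose first hidden layer has incoming weights $w_\beta=(\delta\beta,0)$ and outgoing weights $a_\beta$. Each later hidden layer has one neuron, with outgoing weight $\delta$.

In the plain case, the output is $F_a=\chi(G_a)$, where $\chi$ is the $(L-2)$-fold composition of $t\mapsto\delta\sigma(t)$. We have $\sigma'(0)>0$, and $G_a$ is uniformly small for large $k$. Hence $\chi'\ge k^{-C}$ on an interval containing all its values.

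In the gated case, set $u_\beta=(0,\delta)$. Feed each later hidden neuron through its $U$-row, and let its $W$-row consist of the bias $\delta$ alone. The output is $F_a=\delta(\delta\sigma(\delta))^{L-2}G_a$.

In both cases the weights have $\ell_1$-norm at most $C/k$, so the penalty is at most $B$ for large $k$.

**Packing.** Restrict each coordinate of $a$ to multiples of $\delta\lambda^{1/8}$. This leaves at least $\lambda^{-M/8}$ teachers. By Lemma 10, their pairwise $L^2$ distances are at least $k^{-C_2k}\lambda^{1/8}$ for some constant $C_2$.

Let $k$ be the largest integer with $k^{C_2k}\le\lambda^{-1/8}$. Then $k=\Theta(\Lambda/\log\Lambda)$, and the distances are at least $\lambda^{1/4}$.

**Counting sparse networks.** Let $S=\lceil M/8\rceil-1$. Suppose that for each teacher there is a network with at most $S$ nonzero weights whose objective is no larger than the teacher's. This network satisfies

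$$
R(\theta)\le B,\qquad \|F_\theta-F_a\|_{L^2}\le\sqrt{2B\lambda}.
$$

After deleting neurons without outgoing weights and padding with zeros, it has hidden width $S$, and hence at most $CS^2$ weight positions.

Round its weights toward zero to multiples of $\sqrt\lambda/S$. By Lemma 7(3), its function changes by at most $C\sqrt\lambda$. For small $\lambda$, distinct teachers therefore receive distinct rounded networks.

A rounded network is specified by $S$ pairs of a position and a value. Since $S\le C\Lambda^d$, their number is at most

$$
\big(CS^3/\sqrt\lambda\big)^S\le\lambda^{-S}<\lambda^{-M/8}
$$

for small $\lambda$. This is a contradiction. Some teacher therefore forces at least $M/8$ nonzero weights.

**One hidden layer.** Take $L=2$ and any width at least $M$. For this teacher, a global minimizer has $R(\theta)\le B$ and at least $M/8$ nonzero weights. By Lemma 9 it has at most $(2d+3)m_1+1$ nonzero weights. Together with part 1, this gives $m_1=\Theta((\Lambda/\log\Lambda)^d)$. ∎

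## E Approximate stationarity and gradient flow

**Proof of Theorem 6(1).** Fix a layer. Let $\eta_j$ be the norm of the gradient of $\mathcal L$ with respect to $(u_j,v_j)$, so that $\sum_j\eta_j^2\le\varepsilon^2$. Lemma 7 and $\sigma(0)=0$ give a constant $C_0$ with

$$
\lambda\|v_j\|\le\eta_j+C_0\|u_j\|\|w_j\|,\qquad
\lambda\|u_j\|\le\eta_j+C_0\|v_j\|\|w_j\|.
$$

Let $I=\{j:\|w_j\|\ge\lambda/(2C_0)\}$. For $j\notin I$, adding the two inequalities gives $\|v_j\|\le4\eta_j/\lambda$. The outgoing weights outside $I$ thus have total norm at most $4\varepsilon/\lambda$.

It remains to bound $|I|$. Take $\tau$ supported on $I$ with $\|\tau\|_\infty=1$, and choose $j$ with $|\tau_j|=1$. The first two derivatives of $\theta(t,s)$ at the origin are bounded by $C$. So (6) is replaced by

$$
|\phi_s|\le C\varepsilon,\qquad \nabla^2\phi\succeq-C\varepsilon\,\mathrm{Id}.
$$

Using (7) and $Q'(0)=\|w_j\|^2\ge\lambda^2/C$, we obtain

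$$
\lambda^3\le C\big(\|\Delta_\tau\|_\Omega+\sqrt\varepsilon\big).
$$

Identity (8) becomes $V=\lambda^{-1}\big(\nabla_V\mathcal L-\mathbb E[gh^\top]\big)$. Hence (9) holds with an error of norm at most $C\varepsilon/\lambda$. If $|I|>J^2\binom{2d+k}{2d}$, choosing $\tau$ as in the proof of Theorem 2(2) gives

$$
\lambda^3\le C\big(2^{-k}/\lambda+\varepsilon/\lambda+\sqrt\varepsilon\big).
$$

This is false when $k$ is a large multiple of $\Lambda$ and $\varepsilon$ is at most a small multiple of $\lambda^6$. ∎

**Proof of Theorem 6(2).** We use two published results.

- A bounded gradient-flow trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984).
- Let $\Phi$ be a $C^1$ self-map of Euclidean space whose derivative is invertible everywhere. The initial points whose iterates converge to a fixed point at which $D\Phi$ has an eigenvalue of modulus greater than $1$ form a null set (Lee et al., 2019).

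The objective is real analytic and coercive. Every trajectory is therefore bounded, exists for all positive times, and converges to a critical point.

Let $\Phi$ be the time-one map of the flow. Its derivative is invertible everywhere, and equals $\exp(-\nabla^2\mathcal L)$ at a critical point. By the second result, for almost every initialization the Hessian at the limit has no negative eigenvalue. The limit is then stable. ∎
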